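\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{\LARGE \bf Finite-time identification of a space-dependent coefficient in a one-dimensional reaction-diffusion equation via a single setpoint change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-dimensional reaction-diffusion equation with known diffusion, unknown initial state and an unknown space-dependent reaction coefficient of arbitrary sign is considered. It is controlled and measured at one boundary, in a proportional-integral loop whose setpoint is changed once. An estimator made of a linear least-squares problem and a Volterra system is designed. In the absence of noise, it returns any bounded coefficient, and the state, exactly in a prescribed time. If the coefficient lies in a known ball of $\cH^m$, with $m\geq1$ an integer, and the noise has $\cL^2$ norm at most $\delta$, the coefficient error is $O((\log(1/\delta))^{-m})$, uniformly over bounded sets of initial states. No control law with bounded input energy and no estimator can improve this worst-case rate.
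\end{abstract}

\section{Introduction}
The reaction coefficient of a diffusive process describes local absorption or growth. It is seldom known, it often varies in space, and in many plants only one end of the medium is accessible. Besan\c{c}on, Cristofaro and Ferrante \cite{BCF} showed that a proportional-integral (PI) loop at that end can serve as an identification device. For a constant coefficient $k>0$ and a noise-free measurement, they read $k$ from the steady state of the integrator and pass the estimate to a boundary observer. Their main theorem states that the total error system is globally asymptotically and locally exponentially stable.

We keep their actuator, sensor and regulator, and let the unknown be a function $k(x)$ of arbitrary sign. A steady state carries a single number, so we use instead the transient caused by one change of the setpoint. As in \cite{BCF}, the diffusion coefficient is known. The contribution has three parts:
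\begin{itemize}
\item Without noise, every $k\in\cL^\infty(0,1)$ and the full state are recovered exactly at a prescribed time $T$, from every initial state (Theorem~\ref{th:joint}). For constant $k>0$ no setpoint change is needed, and the total error considered in \cite{BCF} obeys a global exponential bound (Corollary~\ref{cor:const}).
\item If $k$ lies in a known ball of $\cH^m(0,1)$ and the initial state in a bounded set, noise of size $\delta$ causes a coefficient error $O((\log(1/\delta))^{-m})$, with a corresponding bound on the state error. The only optimization involved is convex, and it uses neither $\delta$ nor the initial state. If $k$ also lies in a known finite-dimensional space, a variant of the estimator has error $O(\delta)$ (Theorem~\ref{th:joint}).
\item The logarithmic rate for the coefficient is optimal among all experiments of bounded input energy, even if the initial state is known to be zero (Theorem~\ref{th:lower}).
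\end{itemize}

Adaptive identifiers and observers for finitely many parameters are given in \cite{SOK,AFL,CSN}, and finite-time identification of constant parameters from the full state in \cite{KKC}. Uniqueness of space-dependent coefficients from boundary data goes back to \cite{Pierce}, for zero initial state. The device of separating an unknown free response from a forced one by switching the input is also known: see \cite{ZBG} for a constant diffusivity and \cite{JZ} for the potential of a one-dimensional time-fractional equation. Recently, \cite{ZDJ} obtained uniqueness in a slab from one designed experiment with unknown initial state. Noise-free identifiability is thus close to existing results. Lipschitz estimates are given in \cite{CJKZ} for coefficients that do not depend on the direction normal to the measured boundary, and in \cite{DLL} for a delayed equation with two known nondegenerate initial histories. To our knowledge, what is new here is a convex closed-loop estimator of a function-valued coefficient with a proved error bound for unknown initial states, together with the matching lower bound.

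Several tools are borrowed. The parametrization rests on the transformation operator of Sturm--Liouville theory \cite{Marchenko}, and the idea of finding the Cauchy data of its kernel by a linear step, and the coefficient afterwards, is due to Rundell and Sacks \cite{RS}. The initial state is removed by a modulating function of Gevrey type, in the manner of flatness-based design \cite{LMR} and algebraic identification \cite{RW}. The observer combines the biorthogonal functions of \cite{FR} with finite-memory state reconstruction, which is developed for known models in \cite{FRR}. The lower bound is in the spirit of \cite{Mandache} and uses an antipodal argument as in \cite{DHM}.

Section~\ref{sec:pb} states the problem. Section~\ref{sec:main} builds and analyzes the coefficient estimator, and Section~\ref{sec:joint} adds the observer and proves the main theorem. Section~\ref{sec:ex} gives the worst-case example.

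\subsection{Notation}
The symbols $\cL^p$ and $\cH^m$ denote Lebesgue and Sobolev spaces, on $(0,1)$ unless otherwise indicated, and $\|\cdot\|$ is the norm of $\cL^2(0,1)$. For $\theta=(\omega,b)\in\R\times\cH^j$ we set $\|\theta\|_j^2\coloneqq\omega^2+\|b\|_{\cH^j}^2$. Signals vanish for $t<0$, $*$ is convolution in time, $\check f$ is the Laplace transform of $f$, and $f_\sigma(t)\coloneqq e^{-\sigma t}f(t)$. The complex variables $s$ and $z$ are always linked by $s=z^2$. The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Preliminaries}
Solutions are understood in the variational sense of the following statement; see \cite[Chapter 3]{LM} and \cite[Chapters 3 and 5]{Tanabe}.
\begin{fact}\label{fact:form}
Let $V\subset X$ be Hilbert spaces with dense continuous embedding. Let $a$ be a bounded bilinear form on $V$ with $a(w,w)\geq c_1\|w\|_V^2-c_2\|w\|_X^2$, $c_1>0$. For $w_0\in X$ and $f\in\cL^2_{\rm loc}([0,\infty);V')$, the problem $\dot w+a(w,\cdot)=f$, $w(0)=w_0$, has a unique solution with $w\in\cL^2(0,t;V)$ and $\dot w\in\cL^2(0,t;V')$ for all $t$. It is continuous in $X$, and
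$$
\sup_{[0,t]}\|w\|_X+\|w\|_{\cL^2(0,t;V)}\leq Ce^{Ct}\big(\|w_0\|_X+\|f\|_{\cL^2(0,t;V')}\big).
$$
For $f=0$ the solution is given by an analytic semigroup. It extends holomorphically, with values in the complexification of $V$, to an open convex sector $\Sigma\supset(0,\infty)$, where $\|w(t)\|_V\leq C|t|^{-1/2}e^{C|t|}\|w_0\|_X$. Both $C$ and $\Sigma$ depend only on the spaces, on $c_1,c_2$ and on the bound of $a$.
\end{fact}
We also use the two-constants theorem \cite[Section 4.3]{Ransford} in this form.
\begin{fact}\label{fact:two}
Let $\Omega\subset\C$ be bounded, open and convex, let $I\subset\Omega$ be a compact segment of positive length, and let $Q\subset\Omega$ be compact. There is $\alpha\in(0,1)$ such that, if $F$ is holomorphic on $\Omega$, $|F|\leq A$ on $\Omega$ and $|F|\leq A\varepsilon$ on $I$ with $\varepsilon\leq1$, then $|F|\leq A\varepsilon^\alpha$ on $Q$.
\end{fact}

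\section{Problem setting}\label{sec:pb}
The plant is
\begin{equation}\label{eq:sys}
\begin{array}{rcl}
u_t(x,t)&=&\lambda u_{xx}(x,t)-k(x)u(x,t),\quad x\in(0,1),\ t>0\\
u_x(0,t)&=&0,\qquad u_x(1,t)\ =\ v(t)\\
u(\cdot,0)&=&u_0\in\cL^2\\
y(t)&=&u(1,t),\qquad y_d(t)\ =\ y(t)+d(t)
\end{array}
\end{equation}
where the input $v$ and the measurement $y_d$ are available. The real function $k\in\cL^\infty$, the initial state $u_0$ and the noise $d\in\cL^2_{\rm loc}[0,\infty)$ are unknown. Since $\lambda>0$ is known, we rescale time and assume $\lambda=1$. Given $T>0$, we wish to:
\begin{itemize}
\item compute an estimate $\hat k$ from the record of $(v,y_d)$ on $[0,T]$;
\item compute, causally, an estimate $\hat u(\cdot,t)$ for all $t\geq T$.
\end{itemize}
Bounds in the presence of noise are stated on the class
$$
\cK\coloneqq\{k\in\cH^m\colon\|k\|_{\cH^m}\leq M,\ \|k\|_{\cL^\infty}\leq M\},
$$
where $m\geq1$ is an integer and $M>0$.

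Regulation to a constant setpoint cannot solve this problem. Take
$$
\bar u_1(x)=\cosh x,\qquad\bar u_2(x)=\cosh x+\tfrac12x^2(1-x)^2,\qquad k_i=\bar u_i''/\bar u_i.
$$
Both coefficients are smooth and positive, $k_1\equiv1$ and $k_2(0)=2$. Each $\bar u_i$ is an equilibrium of the corresponding plant with $v\equiv\sinh1$ and $y\equiv\cosh1$. A PI loop with setpoint $\cosh1$, started at equilibrium, therefore produces the same record for two different coefficients and two different states. We show that one change of the setpoint, of any size, removes the obstruction.

\section{Main results}\label{sec:main}
\subsection{Outline of the estimator}
Let $\tau\coloneqq T/3$, $\gamma,\rho>0$ and $r_0\neq r_1$. We use the compensator of \cite{BCF} with a two-valued setpoint:
\begin{equation}\label{eq:PI}
\begin{array}{rcl}
\dot\chi&=&-\rho(y_d-y_r),\quad\chi(0)=\chi_0\\
v&=&\chi-\gamma(y_d-y_r)
\end{array}
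\qquad
y_r(t)=\begin{cases}r_0,&t<2\tau\\ r_1,&t\geq2\tau.\end{cases}
\end{equation}

The first step is a change of unknown that makes the input-output relation affine. Fix a shift $\sigma\geq0$, put $\kappa\coloneqq k+\sigma$, and let $\phi(x,s)$ solve
$$
\phi_{xx}=(\kappa+s)\phi,\qquad\phi(0,s)=1,\quad\phi_x(0,s)=0.
$$
The entire functions $N(s)\coloneqq\phi(1,s)$ and $D(s)\coloneqq\phi_x(1,s)$ have no common zero, by uniqueness for this equation. On $\Delta\coloneqq\{(p,q)\colon p,q\geq0,\ p+q\leq1\}$ consider
\begin{equation}\label{eq:goursat}
K(p,q)=\frac12\int_0^p\kappa+\frac12\int_0^q\kappa+\int_0^p\!\!\int_0^q\kappa(p'+q')K(p',q')\,dq'dp'.
\end{equation}
With $\bar\kappa\coloneqq\|\kappa\|_{\cL^\infty}$, the $n$-th term of the Neumann series is bounded by $\bar\kappa(\bar\kappa pq)^n/(n!)^2$. Hence \eqref{eq:goursat} has a unique continuous solution, which is symmetric and satisfies $|K|\leq\bar\kappa e^{\bar\kappa}$. The new unknown is $\theta(\kappa)\coloneqq(\omega,b)$, where
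\begin{equation}\label{eq:theta}
\omega=\frac12\int_0^1\kappa,\qquad b(q)=\kappa(q)+2\int_q^1\kappa(x)K(x-q,q)\,dx.
\end{equation}
For an arbitrary $\theta=(\omega,b)\in\R\times\cL^2$, define $\Lambda_\theta$ and, by splitting it into even and odd parts, the entire functions $D_\theta^\circ,N_\theta^\circ$:
$$
\Lambda_\theta(z)\coloneqq\omega e^z+\frac12\int_0^1b(q)e^{z(1-2q)}dq=D^\circ_\theta(s)+zN^\circ_\theta(s).
$$
They are linear in $\theta$ and bounded by $C\|\theta\|_0e^{|\re z|}$. Finally, set
$$
N_\theta(s)\coloneqq\cosh z+N_\theta^\circ(s),\qquad D_\theta(s)\coloneqq z\sinh z+D_\theta^\circ(s).
$$

\begin{lemma}\label{lem:param}
$(i)$ One has $N=N_{\theta(\kappa)}$ and $D=D_{\theta(\kappa)}$. With $C$ depending only on a bound for $\bar\kappa$,
\begin{equation}\label{eq:growth}
|\phi(x,s)|\leq Ce^{x|\re z|},\qquad|\phi_x(x,s)|\leq C(1+|z|)e^{x|\re z|}.
\end{equation}
$(ii)$ The map $\kappa\mapsto\theta(\kappa)$ is bounded and Lipschitz from each bounded subset of $\cH^m$ into $\R\times\cH^m$.
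\end{lemma}
\begin{proof}
For $(i)$ we may assume $\kappa$ continuous. Indeed, if uniformly bounded coefficients converge in $\cL^1$, then $K,\phi,\phi_x$ converge uniformly for each $s$, and $\theta(\kappa)$ converges in $\R\times\cL^2$. Then $K$ is of class $C^1$ and
\begin{equation}\label{eq:Kq}
K_q(p,q)=\frac12\kappa(q)+\int_0^p\kappa(p'+q)K(p',q)\,dp'.
\end{equation}
Let $\psi(x)\coloneqq\cosh zx+\int_0^xK(x-q,q)e^{z(x-2q)}dq$. Substituting $p=x-q$ before differentiating, and then using \eqref{eq:Kq} and Fubini's theorem, we get
\begin{equation}\label{eq:jost}
\begin{aligned}
\psi'(x)+z\psi(x)&=(z+K(x,0))e^{zx}+\int_0^xK_q(x-q,q)e^{z(x-2q)}dq\\
&=e^{zx}\Big(z+\int_0^x\kappa(x')e^{-zx'}\psi(x')\,dx'\Big).
\end{aligned}
\end{equation}
As $\psi(0)=1$, the second line gives $\psi'(0)=0$ and $\psi''=(\kappa+z^2)\psi$. Thus $\psi=\phi(\cdot,s)$, and \eqref{eq:growth} follows from the definition of $\psi$ and the first line. At $x=1$ that line reads $D+zN=ze^z+\Lambda_{\theta(\kappa)}(z)$. Taking even and odd parts proves $(i)$.

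For $(ii)$, recall that $\cH^m\subset C^{m-1}[0,1]$. The map $\kappa\mapsto K$ is bounded and Lipschitz on bounded sets with values in $C^0(\Delta)$, by the Neumann series. By \eqref{eq:Kq} and symmetry, this property passes from $C^j(\Delta)$ to $C^{j+1}(\Delta)$ for $j\leq m-1$. The function $b-\kappa$ vanishes at $q=1$ and has derivative
$$
-2\kappa(q)K(0,q)+2\int_q^1\kappa(x)(K_q-K_p)(x-q,q)\,dx.
$$
So $\kappa\mapsto b-\kappa$ has the same property with values in $C^m[0,1]$.
\end{proof}

The second step removes the initial state. Let
$$
h(t)\coloneqq\exp\Big(-\frac3t-\frac3{\tau-t}\Big)\ \text{ on }(0,\tau),\qquad h\coloneqq0\ \text{ elsewhere}.
$$
For $0<t\leq\tau/2$, the holomorphic extension of $h$ is bounded by $e^{-2/t}$ on the disc of center $t$ and radius $t/2$. Hence $|h^{(n)}(t)|\leq n!(2/t)^ne^{-2/t}\leq(n!)^2$, and by symmetry $|h^{(n)}|\leq(n!)^2$ everywhere. If an entire function $F(s)=\sum F_ns^n$ satisfies
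\begin{equation}\label{eq:class}
|F(s)|\leq A(1+|z|)e^{|z|},
\end{equation}
Cauchy's estimate on $|z|=2n$ and Stirling's formula give $|F_n|(n!)^2\leq CA(1+n)^24^{-n}$. The series $h_F\coloneqq\sum_nF_nh^{(n)}$ therefore converges uniformly with all its derivatives. Its sum is supported in $[0,\tau]$, and
\begin{equation}\label{eq:hF}
\sup|h_F|\leq CA,\qquad\check h_F=F\check h.
\end{equation}

\begin{lemma}\label{lem:reg}
For every $u_0\in\cL^2$ and $v\in\cL^2_{\rm loc}[0,\infty)$, one has $h_N*v_\sigma=h_D*y_\sigma$ on $[\tau,\infty)$. If $u_0=0$, the identity holds on $[0,\infty)$.
\end{lemma}
\begin{proof}
Let $\psi(x,t)\coloneqq h_{\phi(x,\cdot)}(t)$. Expand $\phi_x=\int_0^x(\kappa+s)\phi$ in powers of $s$ and sum against $h^{(n)}$, which \eqref{eq:growth} allows. This gives $\psi_x=\int_0^x(\kappa\psi+\psi_t)$. So $\psi$ is smooth in $t$ with values in $\cH^2$, and
$$
\psi_{xx}=\kappa\psi+\psi_t,\quad\psi_x(0,\cdot)=0,\quad\psi(1,\cdot)=h_N,\quad\psi_x(1,\cdot)=h_D.
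$$
The function $u_\sigma$ solves the plant equation with coefficient $\kappa$ and input $v_\sigma$. Its variational formulation yields
$$
\frac{d}{dt'}\int_0^1u_\sigma(x,t')\psi(x,t-t')\,dx=v_\sigma(t')h_N(t-t')-y_\sigma(t')h_D(t-t').
$$
Integrate over $t'\in(0,t)$. The term at $t'=t$ vanishes, and so does the term at $t'=0$ if $t\geq\tau$ or $u_0=0$.
\end{proof}

Lemmas~\ref{lem:param} and \ref{lem:reg} lead to the estimate
\begin{equation}\label{eq:LS}
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\|\cR_\theta\|_{\cL^2(\tau,T)},\qquad
\cR_\theta\coloneqq h_{N_\theta}*v_\sigma-h_{D_\theta}*(y_d)_\sigma.
\end{equation}
The residual $\cR_\theta$ is computed from the record, and it is affine and continuous in $\theta\in\R\times\cL^2$. We consider two tunings.
\begin{itemize}
\item[(T1)] \emph{No prior bound, no noise:} $\sigma=0$ and $\Theta=\R\times\cL^2$.
\item[(T2)] \emph{Prior $k\in\cK$:} $\sigma=M+1$ and $\Theta=\{\theta\colon\|\theta\|_m\leq M_1\}$. Here $M_1$ depends only on $m,M$ and bounds $\|\theta(k'+\sigma)\|_m$ for all $k'\in\cK$; see Lemma~\ref{lem:param}$(ii)$.
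\end{itemize}
In both cases \eqref{eq:LS} is a convex least-squares problem. Under (T2) a minimizer exists for all data, since $\Theta$ is compact in $\R\times\cL^2$, and any minimizer may be used.

\subsection{Well-posedness}
\begin{proposition}\label{prop:wp}
The following statements hold, with constants in $(i)$ and $(ii)$ that depend only on $\gamma,\rho$ and a bound for $\|k\|_{\cL^\infty}$.
\begin{itemize}
\item[$(i)$] For any $y_r,d\in\cL^2_{\rm loc}[0,\infty)$, the loop \eqref{eq:sys}, \eqref{eq:PI} has a unique solution, and
$$
\|(v,y)\|_{\cL^2(0,t)}\leq Ce^{Ct}\big(\|u_0\|+|\chi_0|+\|y_r-d\|_{\cL^2(0,t)}\big).
$$
\item[$(ii)$] If $d=0$ and $y_r$ is constant, then $(v,y)$ extends holomorphically to a sector $\Sigma$, where it is bounded by $C|t|^{-1/2}e^{C|t|}(\|u_0\|+|\chi_0|+|y_r|)$.
\item[$(iii)$] If moreover $k\geq0$, the loop has a globally exponentially stable equilibrium $(\bar u,\bar\chi)$ in $\cL^2\times\R$, and $(v(t),y(t))\to(\bar\chi,y_r)$.
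\end{itemize}
\end{proposition}
\begin{proof}
Apply Fact~\ref{fact:form} with $X=\cL^2\times\R$, $V=\cH^1\times\R$, the form
$$
a((u,\chi),(\varphi,\nu))=\int_0^1(u_x\varphi_x+ku\varphi)+(\gamma u(1)-\chi)\varphi(1)+\rho u(1)\nu,
$$
and the forcing $(\varphi,\nu)\mapsto(y_r-d)(\gamma\varphi(1)+\rho\nu)$. The required lower bound on $a$ follows from $|u(1)|^2\leq\|u\|^2+2\|u\|\|u_x\|$. This gives $(i)$. For $(ii)$, append $y_r$ to the state with $\dot y_r=0$, so that the forcing becomes part of the form.

For $(iii)$, take $\sigma=0$. Then $\phi(\cdot,0)\geq1$, and $\bar u=y_r\phi(\cdot,0)/N(0)$, $\bar\chi=\bar u'(1)$ is an equilibrium. The deviation from it is governed by an analytic semigroup whose generator has compact resolvent. It thus suffices to exclude eigenvalues $s$ with $\re s\geq0$. An eigenvector $(u,\chi)$ satisfies
$$
\re s\,\big(\|u\|^2+|\chi|^2/\rho\big)=-\int_0^1(|u_x|^2+k|u|^2)-\gamma|u(1)|^2.
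$$
If $\re s\geq0$, this forces $u=0$, and then $\chi=u_x(1)+\gamma u(1)=0$. The convergence of $(v,y)$ follows from the bound in $V$ of Fact~\ref{fact:form}, applied on $[t-1,t]$.
\end{proof}

\subsection{Convergence analysis}
We now quantify how much one setpoint change excites the regression. Let $(v^0,y^0)$ be the signals of the loop \eqref{eq:sys}, \eqref{eq:PI} with $d=0$, and define
$$
\Gamma\colon\R\times\cL^2\to\cL^2(\tau,T),\qquad\Gamma\vartheta\coloneqq h_{N^\circ_\vartheta}*v^0_\sigma-h_{D^\circ_\vartheta}*y^0_\sigma.
$$

\begin{proposition}\label{prop:exc}
$(i)$ For every $k\in\cL^\infty$, $\sigma\geq0$ and $(u_0,\chi_0)$, the operator $\Gamma$ is injective.

$(ii)$ Let $k\in\cK$, $\sigma=M+1$ and $\|u_0\|+|\chi_0|\leq R$. There are $C>0$ and $\varepsilon_0\in(0,1)$, depending only on $m,M,R,T,\gamma,\rho,r_0,r_1$, such that for $0<\varepsilon\leq\varepsilon_0$
$$
\|\vartheta\|_m\leq1,\quad\|\Gamma\vartheta\|_{\cL^2(\tau,T)}\leq\varepsilon\quad\Longrightarrow\quad\|\vartheta\|_0\leq C(\log(1/\varepsilon))^{-m}.
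$$
\end{proposition}
\begin{proof}
In Steps 1--3 we assume only that $\|\vartheta\|_0\leq1$ and $\|\Gamma\vartheta\|_{\cL^2(\tau,T)}\leq\varepsilon$, with $\varepsilon>0$ small. The constants there depend on $k$ and on the initial state only through bounds on $\|k\|_{\cL^\infty}$ and $\|u_0\|+|\chi_0|$. Write $\tilde N=N^\circ_\vartheta$, $\tilde D=D^\circ_\vartheta$ and
$$
W\coloneqq\tilde ND-\tilde DN,\qquad\text{so that}\qquad|W(z^2)|\leq Ce^{3|z|}\quad\forall z\in\C.
$$

\emph{Step 1: separation of the initial state.} Let $(v^a,y^a)$ be the noise-free response to $(u_0,\chi_0)$ and the constant setpoint $r_0$. Let $(v^b,y^b)$ be the noise-free response to zero initial state and setpoint $1$. By linearity,
$$
(\Gamma\vartheta)(t)=F(t)+(r_1-r_0)e^{-2\sigma\tau}S(t-2\tau),
$$
where $F=h_{\tilde N}*v^a_\sigma-h_{\tilde D}*y^a_\sigma$ and $S=h_{\tilde N}*v^b_\sigma-h_{\tilde D}*y^b_\sigma$. In particular $\|F\|_{\cL^2(\tau,2\tau)}\leq\varepsilon$. The kernels are supported in $[0,\tau]$. So, by Proposition~\ref{prop:wp}$(ii)$, $F$ extends holomorphically to $\tau+\Sigma$ and is bounded by $C$ on a fixed thin open rectangle $\Omega\supset[3\tau/2,3\tau]$. The primitive $\int_{2\tau}^tF$ is bounded by $C$ on $\Omega$ and by $\sqrt\tau\varepsilon$ on $[3\tau/2,2\tau]$. By Fact~\ref{fact:two}, it is bounded by $C\varepsilon^\alpha$ on a fixed neighborhood of $[2\tau,3\tau]$. Cauchy's estimate gives $|F|\leq C\varepsilon^\alpha$ on $[2\tau,3\tau]$. Since $r_1\neq r_0$,
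\begin{equation}\label{eq:S}
\|S\|_{\cL^2(0,\tau)}\leq C\varepsilon^\alpha.
\end{equation}

\emph{Step 2: a bound on the real axis.} Proposition~\ref{prop:wp}$(i)$ gives $|S(t)|\leq Ce^{Ct}$. With \eqref{eq:S}, this yields $|\check S(s)|\leq C(\varepsilon^\alpha+e^{-\tau s})$ for real $s$ above a fixed threshold. Put $P(s)\coloneqq\gamma+\rho/(s+\sigma)$. For such $s$, Lemma~\ref{lem:reg} (note that $\check h(s)>0$) and the compensator equations give
$$
N\check v^b_\sigma=D\check y^b_\sigma,\qquad\check v^b_\sigma+P\check y^b_\sigma=\frac{P}{s+\sigma}.
$$
Hence $(s+\sigma)(D+PN)(\check v^b_\sigma,\check y^b_\sigma)=P\,(D,N)$, and by \eqref{eq:hF}
$$
(s+\sigma)(D+PN)\check S=P\check hW.
$$
For real $z\geq4/\tau$, integration over $[1/z,2/z]$ alone gives $\check h(z^2)\geq z^{-1}e^{-5z-6/\tau}\geq ce^{-6z}$. Also $P\geq\gamma$, and $(s+\sigma)|D+PN|\leq Ce^{2z}$ for $z\geq1$. Thus, for a fixed $z_0$,
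\begin{equation}\label{eq:real}
|W(z^2)|\leq Ce^{8z}\big(\varepsilon^\alpha+e^{-\tau z^2}\big)\qquad\forall z\geq z_0.
\end{equation}

\emph{Step 3: a bound on a large disc.} Let $\beta$ be the exponent in Fact~\ref{fact:two} for $\Omega=\{|\zeta|<3\}$, $I=[1,2]$ and $Q=\{|\zeta|\leq1\}$. Set
$$
L\coloneqq\frac{\alpha\beta}{17}\log\frac1\varepsilon.
$$
For small $\varepsilon$ we have $L\geq\max\{1,z_0\}$ and $e^{-\tau L^2}\leq\varepsilon^\alpha$. The function $\zeta\mapsto W(L^2\zeta^2)$ is bounded by $Ce^{16L}$ on $\Omega$ and, by \eqref{eq:real}, by $Ce^{16L}\varepsilon^\alpha$ on $I$. Therefore
\begin{equation}\label{eq:disc}
|W(z^2)|\leq Ce^{16L}\varepsilon^{\alpha\beta}=Ce^{-L}\qquad\forall|z|\leq L.
\end{equation}

\emph{Step 4: proof of $(i)$.} Let $E(z)\coloneqq D+zN=ze^z+\Lambda_{\theta(\kappa)}(z)$ and $f\coloneqq\Lambda_\vartheta/E$. For $\re z\geq0$ and $|z|$ large,
\begin{equation}\label{eq:E}
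c(1+|z|)e^{\re z}\leq|E(z)|\leq C(1+|z|)e^{\re z},\qquad|f(z)|\leq\frac{C}{1+|z|}.
\end{equation}
If $\Gamma\vartheta=0$, then \eqref{eq:disc} holds for all small $\varepsilon$, so $W\equiv0$. Since $N$ and $D$ have no common zero, $(\tilde N,\tilde D)=\Phi\cdot(N,D)$ for an entire function $\Phi$, and $\Phi(z^2)=f(z)$. By \eqref{eq:E} and Liouville's theorem, $\Phi=0$. So $\Lambda_\vartheta=0$, and $\vartheta=0$ by injectivity of the Laplace transform of measures.

\emph{Step 5: from $W$ to $\Lambda_\vartheta$.} From now on assume the hypotheses of $(ii)$, so that $\kappa\geq1$, and write $\vartheta=(\omega,b)$. Integration by parts gives
\begin{equation}\label{eq:green}
D\overline N=\int_0^1\big(|\phi_x|^2+(\kappa+s)|\phi|^2\big),
\end{equation}
whence
$$
\re\big(\bar zE\overline N\big)=\re z\int_0^1\big(|\phi_x|^2+(\kappa+|z|^2)|\phi|^2\big)+|z|^2|N|^2.
$$
A zero $z\neq0$ of $E$ with $\re z\geq0$ would give $N=0$ and then $D=0$, which is impossible. Also $E(0)=D(0)\neq0$ by \eqref{eq:green}. Now $\cK$ is compact in $C[0,1]$ and $E$ is jointly continuous in $(k,z)$. Hence \eqref{eq:E} holds on the whole half-plane $\re z\geq0$, uniformly in $k\in\cK$.

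In particular $f^2$ is holomorphic and $O(|z|^{-2})$ there, so $\int_\R f(i\xi)^2d\xi=0$ by Cauchy's theorem. As $f(-i\xi)=\overline{f(i\xi)}$, it follows that
\begin{equation}\label{eq:orth}
2\int_\R|f(i\xi)|^2d\xi=\int_\R|f(i\xi)-f(-i\xi)|^2d\xi.
\end{equation}
From $\Lambda_\vartheta=\tilde D+z\tilde N$ one computes
$$
f(z)-f(-z)=\frac{2zW(z^2)}{E(z)E(-z)}.
$$
For $|\xi|\leq L$, the last integrand in \eqref{eq:orth} is thus at most $Ce^{-2L}/(1+\xi^2)$, by \eqref{eq:disc}. For $|\xi|>L$, it is at most $4|f(i\xi)|^2\leq C|\Lambda_\vartheta(i\xi)|^2/\xi^2$. Plancherel's theorem for $b$ then gives
\begin{equation}\label{eq:f}
\int_\R|f(i\xi)|^2d\xi\leq C\Big(e^{-2L}+\frac{\omega^2}L+\frac{\|b\|^2}{L^2}\Big).
\end{equation}

\emph{Step 6: interpolation.} Extend $b$ by zero, and let $w$ solve $w'+w=\frac14b(t/2)$ on $(0,\infty)$ with $w(0)=\omega$. Then $\check w(z)=e^{-z}\Lambda_\vartheta(z)/(1+z)$, so $|\check w(i\xi)|\leq C|f(i\xi)|$. Put $X\coloneqq\|w\|_{\cL^2(0,2)}$ and $Y\coloneqq\|w\|_{\cH^1(0,2)}$. We have $\omega^2\leq CXY$ and $\|b\|\leq CY$. Hence \eqref{eq:f} gives
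$$
X^2\leq C\big(e^{-2L}+XY/L+Y^2/L^2\big),\qquad\text{and so}\qquad X\leq C\big(e^{-L}+Y/L\big).
$$
The equation for $w$ also gives $\|w\|_{\cH^{m+1}(0,2)}\leq C\|\vartheta\|_m\leq C$. By the interpolation inequality $Y\leq CX^{m/(m+1)}\|w\|_{\cH^{m+1}(0,2)}^{1/(m+1)}$,
$$
Y^{1+1/m}\leq C\big(e^{-L}+Y/L\big).
$$
Whichever term on the right is larger, $Y\leq CL^{-m}$. Since $\|\vartheta\|_0\leq CY$, this proves $(ii)$.
\end{proof}

\subsection{Recovery of the unknown coefficient}
It remains to invert $\kappa\mapsto\theta(\kappa)$. This step is well posed, as in \cite{RS}. Let $\Delta(p,q)\coloneqq\{(p',q')\in\Delta\colon p'\geq p,\ q'\geq q\}$. Given $\theta=(\omega,b)$, consider the Volterra system in the unknowns $(a,J)$
\begin{equation}\label{eq:volt}
\begin{aligned}
a(q)&=b(q)-2\int_q^1\pi_1(a(x))\,\pi_2(J(x-q,q))\,dx\\
J(p,q)&=\omega+\frac12\int_0^qb-\frac12\int_p^1b+\iint_{\Delta(p,q)}\pi_1(a(p'+q'))\,\pi_2(J(p',q'))\,dp'dq'.
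\end{aligned}
\end{equation}
Under (T1), $\pi_1$ and $\pi_2$ are the identity. Under (T2), they are the projections onto $[1,2M+1]$ and $[-M_2,M_2]$, where $M_2\coloneqq(2M+1)e^{2M+1}$.

\begin{lemma}\label{lem:volt}
Under (T2), system \eqref{eq:volt} has a unique solution in $\cL^2\times C(\Delta)$ for every $\theta\in\R\times\cL^2$. It is the limit of the Picard iterates, and $\theta\mapsto a$ is Lipschitz from $\R\times\cL^2$ to $\cL^2$, with a constant depending only on $M$. For $\theta=\theta(\kappa)$ with $k\in\cK$, the solution is $(\kappa,K)$. Under (T1), for $\theta=\theta(\kappa)$ with $\kappa\in\cL^\infty$, the pair $(\kappa,K)$ is the only solution in $\cL^\infty\times C(\Delta)$.
\end{lemma}
\begin{proof}
Let $\pi_1,\pi_2$ be projections onto any compact intervals. For two pairs $(a_i,J_i)$ set
$$
e(x)\coloneqq|a_1(x)-a_2(x)|+\max_{p+q=x}|J_1(p,q)-J_2(p,q)|.
$$
The product $\pi_1(a)\pi_2(J)$ is globally Lipschitz. So the nonlinear terms in \eqref{eq:volt}, evaluated at $q=x$ and at $p+q=x$ respectively, differ by at most $C\int_x^1e$. The $n$-th Picard map therefore has a Lipschitz constant at most $C^n/(n-1)!$, which gives existence, uniqueness and convergence. For solutions with data $\theta_1,\theta_2$,
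$$
e(x)\leq|b_1(x)-b_2(x)|+C\|\theta_1-\theta_2\|_0+C\int_x^1e,
$$
and Gr\"onwall's lemma gives $\|e\|\leq C\|\theta_1-\theta_2\|_0$.

We check that $(\kappa,K)$ solves the system without projections when $\theta=\theta(\kappa)$. The first equation is \eqref{eq:theta}. Let $I[\cdot]$ be the integral of $\kappa(p'+q')K(p',q')$ over the indicated part of $\Delta$. By \eqref{eq:theta} and the symmetry of $K$,
$$
\frac12\int_0^qb=\frac12\int_0^q\kappa+I[q'\leq q],\qquad\frac12\int_p^1b=\frac12\int_p^1\kappa+I[p'\geq p].
$$
Since $I[q'\leq q]-I[p'\geq p]+I[p'\geq p,\,q'\geq q]=I[p'\leq p,\,q'\leq q]$, the second equation is \eqref{eq:goursat}. Under (T2), the projections do not alter $(\kappa,K)$. Under (T1), two bounded solutions also solve the system with projections onto large intervals, so they coincide.
\end{proof}

The coefficient estimate is
\begin{equation}\label{eq:khat}
\hat k\coloneqq\pi_1(a)-\sigma,\qquad\text{where $(a,J)$ solves \eqref{eq:volt} with }\theta=\hat\theta.
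\end{equation}
Under (T2), it satisfies $\|\hat k\|_{\cL^\infty}\leq M$ and, for $k\in\cK$,
\begin{equation}\label{eq:lip}
\|\hat k-k\|\leq C\|\hat\theta-\theta(\kappa)\|_0.
\end{equation}

\section{Joint state and parameter estimation}\label{sec:joint}
The boundary injection of \cite{BCF} converges only asymptotically, and it need not converge when $k$ takes negative values. We use a finite-memory correction instead. Let $\hat\phi,\hat N,\hat D$ be the functions $\phi,N,D$ built with $\hat k$ in place of $\kappa$. Let $\mu_0<\mu_1<\cdots$ be the Neumann eigenvalues of $-\partial_x^2+\hat k$. Then $\hat D(-\mu_n)=0$, and the functions $e_n\coloneqq\hat\phi(\cdot,-\mu_n)$ form an orthogonal basis of $\cL^2$. With $Q_n(s)\coloneqq\hat D(s)/(s+\mu_n)$, define
$$
\cO f\coloneqq\sum_{n\geq0}\frac{(h_{Q_n}*f)(\tau)}{\check h(-\mu_n)}\,\frac{e_n}{\|e_n\|^2},\qquad f\in\cL^2(0,\tau).
$$
We call \emph{model} the system \eqref{eq:sys} with $k$ replaced by $\hat k$.

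\begin{proposition}\label{prop:obs}
The operator $\cO\colon\cL^2(0,\tau)\to\cL^2$ is bounded by a constant that depends only on $\tau$ and a bound for $\|\hat k\|_{\cL^\infty}$. Every solution $w$ of the model with zero input satisfies $\cO[w(1,\cdot)]=w(\cdot,\tau)$.
\end{proposition}
\begin{proof}
Let $\|\hat k\|_{\cL^\infty}\leq B$, so that $|\mu_n-n^2\pi^2|\leq B$. The functions $Q_n$ satisfy \eqref{eq:class} uniformly in $n$. This follows from \eqref{eq:growth} when $|s+\mu_n|\geq1$, and from the maximum principle otherwise. The symmetry of $h$ about $\tau/2$ gives $\check h(-\mu_n)\geq e^{\mu_n\tau/2}\int h$. Moreover,
$$
1=e_n(0)^2\leq2\|e_n\|_{\cH^1}^2\leq2(1+B+\mu_n)\|e_n\|^2.
$$
By \eqref{eq:hF}, the norm of $\cO$ is at most $C\sum_n(1+B+\mu_n)^{1/2}e^{-\mu_n\tau/2}\leq C$.

By density and Fact~\ref{fact:form}, it suffices to prove the identity for $w=e^{-\mu_jt}e_j$. In that case
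$$
(h_{Q_n}*w(1,\cdot))(\tau)=e^{-\mu_j\tau}\hat N(-\mu_j)Q_n(-\mu_j)\check h(-\mu_j),
$$
which vanishes for $n\neq j$. Green's formula gives $\hat N(-\mu_j)Q_j(s)=\int_0^1\hat\phi(\cdot,s)e_j$, which equals $\|e_j\|^2$ at $s=-\mu_j$. Thus $\cO[w(1,\cdot)]=e^{-\mu_j\tau}e_j$.
\end{proof}

For $t\geq T$, let $\zeta^t$ solve the model on $[0,\tau]$ with zero initial state and input $v(t-\tau+\cdot)$. The state estimate is
\begin{equation}\label{eq:observer}
\hat u(\cdot,t)\coloneqq\zeta^t(\cdot,\tau)+\cO\big[y_d(t-\tau+\cdot)-\zeta^t(1,\cdot)\big].
\end{equation}
The main result can now be stated.

\begin{theorem}\label{th:joint}
Let $T,\gamma,\rho>0$ and $r_0\neq r_1$. Let \eqref{eq:sys} be driven by \eqref{eq:PI} on $[0,T]$ and by any locally square integrable input afterwards. Define $\hat k$ and $\hat u$ by \eqref{eq:LS}, \eqref{eq:khat} and \eqref{eq:observer}.
\begin{itemize}
\item[$(i)$] Let $d=0$. Under (T1) for every $k\in\cL^\infty$, and under (T2) for every $k\in\cK$, one has, for all $(u_0,\chi_0)\in\cL^2\times\R$,
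$$
\hat k=k,\qquad\hat u(\cdot,t)=u(\cdot,t)\quad\forall t\geq T.
$$
\item[$(ii)$] Under (T2), let $k\in\cK$, $\|u_0\|+|\chi_0|\leq R$ and $\|d\|_{\cL^2(0,T)}\leq\delta$, with $0<\delta\leq1/2$. Then
\begin{equation}\label{eq:rate}
\|\hat k-k\|\leq C(\log(1/\delta))^{-m},
\end{equation}
and for all $t\geq T$
\begin{equation}\label{eq:state}
\|\hat u(\cdot,t)-u(\cdot,t)\|\leq C'\Big(\|\hat k-k\|\sup_{[t-\tau,t]}\|u\|+\|d\|_{\cL^2(t-\tau,t)}\Big).
\end{equation}
Here $C$ depends only on $m,M,R,T,\gamma,\rho,r_0,r_1$, and $C'$ only on $M,T$.
\item[$(iii)$] In the setting of $(ii)$, assume also that $k$ belongs to a known finite-dimensional subspace $\mathcal V\subset\cH^m$. Replace $\Theta$ by the compact, possibly nonconvex, set $\{\theta(k'+\sigma)\colon k'\in\cK\cap\mathcal V\}$. Then \eqref{eq:state} holds and $\|\hat k-k\|\leq C\delta$, where $C$ also depends on $\mathcal V$.
\end{itemize}
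\end{theorem}
\begin{proof}
We treat the coefficient first and the state second. Let $\theta^\star\coloneqq\theta(k+\sigma)$, which belongs to $\Theta$ in all cases.

If $d=0$, Lemmas~\ref{lem:param} and \ref{lem:reg} give $\cR_{\theta^\star}=0$ on $(\tau,T)$, so that $\cR_\theta=\Gamma(\theta-\theta^\star)$. By Proposition~\ref{prop:exc}$(i)$, $\theta^\star$ is the only minimizer in \eqref{eq:LS}. Lemma~\ref{lem:volt} gives $\hat k=k$.

In cases $(ii)$ and $(iii)$, $\cR_{\theta^\star}=-h_D*d_\sigma$ on $(\tau,T)$. By minimality, both $\cR_{\theta^\star}$ and $\cR_{\hat\theta}$ have norm at most $C\delta$. Let $\vartheta\coloneqq\hat\theta-\theta^\star$, so that $\|\vartheta\|_m\leq2M_1$ and
$$
\cR_{\hat\theta}-\cR_{\theta^\star}=h_{N^\circ_\vartheta}*v_\sigma-h_{D^\circ_\vartheta}*(y_d)_\sigma.
$$
By linearity and Proposition~\ref{prop:wp}$(i)$, $(v,y_d)$ differs from $(v^0,y^0)$ by at most $C\delta$ in $\cL^2(0,T)$. With \eqref{eq:hF} we obtain
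\begin{equation}\label{eq:small}
\|\Gamma\vartheta\|_{\cL^2(\tau,T)}\leq C\delta.
\end{equation}
Proposition~\ref{prop:exc}$(ii)$, applied to $\vartheta/(2M_1)$, and \eqref{eq:lip} give \eqref{eq:rate} for $\delta$ below a fixed threshold. Above that threshold, \eqref{eq:rate} follows from $\|\hat k-k\|\leq2M$.

In case $(iii)$, $\hat\theta=\theta(k'+\sigma)$ for some $k'\in\cK\cap\mathcal V$, and $\hat k=k'$ by Lemma~\ref{lem:volt}. Lemma~\ref{lem:param}$(ii)$, the equivalence of norms on $\mathcal V$ and \eqref{eq:lip} give
$$
\|\vartheta\|_m\leq C\|\hat k-k\|_{\cH^m}\leq C\|\hat k-k\|\leq C_1\|\vartheta\|_0.
$$
Fix $\varepsilon_1\leq\varepsilon_0$ for which the bound in Proposition~\ref{prop:exc}$(ii)$ is smaller than $1/C_1$. If $\vartheta\neq0$, that proposition applied to $\vartheta/\|\vartheta\|_m$ shows that $\|\Gamma\vartheta\|_{\cL^2(\tau,T)}>\varepsilon_1\|\vartheta\|_m$. Hence \eqref{eq:small} and \eqref{eq:lip} give $\|\hat k-k\|\leq C\delta$.

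For the state, note that $u$ solves the model with the additional source $(\hat k-k)u$. On $[0,\tau]$ we can thus write
$$
u(\cdot,t-\tau+\cdot)=\zeta^t+w+e,
$$
where $w$ solves the model with zero input, and $e$ is the response of the model to the source alone. By Proposition~\ref{prop:obs},
$$
\hat u(\cdot,t)-u(\cdot,t)=\cO\big[e(1,\cdot)+d(t-\tau+\cdot)\big]-e(\cdot,\tau).
$$
Since $\cL^1$ embeds in the dual of $\cH^1$, Fact~\ref{fact:form} gives
$$
\|e(\cdot,\tau)\|+\|e(1,\cdot)\|_{\cL^2(0,\tau)}\leq C\|\hat k-k\|\sup_{[t-\tau,t]}\|u\|.
$$
This proves \eqref{eq:state}. In case $(i)$, both $e$ and $d$ vanish, so $\hat u=u$.
\end{proof}

Theorem~\ref{th:joint} does not need a stable loop. If $k\geq0$, $d=0$ and the compensator stays connected, the regulation error also decays exponentially, by Proposition~\ref{prop:wp}$(iii)$.

We now return to the exact setting of \cite{BCF}: $k>0$ is constant, $d=0$, and the compensator runs at all times with a constant setpoint $y_r\neq0$. Then $\bar\chi=g(k)y_r$, where $g(k)\coloneqq\sqrt k\tanh\sqrt k$ is an increasing bijection of $[0,\infty)$ with $g'>0$. On $[0,T)$ we run the observer of \cite{BCF} with its coefficient frozen at the initial estimate $\hat k_0\coloneqq g^{-1}(\max\{0,\chi_0/y_r\})$:
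$$
\hat u_t=\hat u_{xx}-\hat k_0\hat u,\qquad\hat u_x(0,t)=0,\qquad\hat u_x(1,t)=v+\varrho\,(y-\hat u(1,t)),\qquad\varrho>0.
$$
At time $T$ we let $\hat k$ be a constant $k'\geq0$ that minimizes $\|\cR_{\theta(k')}\|_{\cL^2(\tau,T)}$, with $\sigma=0$, and we switch to \eqref{eq:observer}.

\begin{corollary}\label{cor:const}
In this setting, $\hat k=k$ and $\hat u(\cdot,t)=u(\cdot,t)$ for all $t\geq T$. The total error $\mathcal E\coloneqq\|u-\bar u\|+|\chi-\bar\chi|+\|u-\hat u\|$ satisfies
$$
\mathcal E(t)\leq Ce^{-ct}\mathcal E(0)\qquad\forall t\geq0,
$$
with $C,c$ independent of the initial conditions.
\end{corollary}
\begin{proof}
The residual vanishes on $(\tau,T)$ for $k'=k$, and so it does for any minimizer $k'$. By Proposition~\ref{prop:wp}$(ii)$, $\cR_{\theta(k')}$ is analytic on $(\tau,\infty)$, hence zero there. Let $t\to\infty$. By Proposition~\ref{prop:wp}$(iii)$ and \eqref{eq:hF},
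$$
\check h(0)\big(\bar\chi\cosh\sqrt{k'}-y_r\sqrt{k'}\sinh\sqrt{k'}\big)=0.
$$
Thus $g(k')=g(k)$ and $k'=k$. The identity $\hat u=u$ follows as in Theorem~\ref{th:joint}.

In view of Proposition~\ref{prop:wp}$(iii)$, it remains to show that $\eta\coloneqq u-\hat u$ satisfies $\|\eta\|\leq C\mathcal E(0)$ on $[0,T)$. There $\eta_t=\eta_{xx}-\hat k_0\eta+(\hat k_0-k)u$, with dissipative boundary conditions, so
$$
\|\eta(\cdot,t)\|\leq\|\eta(\cdot,0)\|+A\Big(\|\bar u\|+\sup_{[0,T]}\|u-\bar u\|\Big),\qquad A\coloneqq|\hat k_0-k|\int_0^Te^{-\hat k_0t'}dt'.
$$
We have $A\leq\min\{T|\hat k_0-k|,1+kT\}$. As $g^{-1}$ is Lipschitz near $g(k)$, it follows that $A\leq C\min\{|\chi_0-\bar\chi|,1\}$, which gives the claim.
\end{proof}

\section{Worst-case example and optimality of the rate}\label{sec:ex}
We construct two plants that are almost indistinguishable under every input.

\begin{theorem}\label{th:lower}
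There are $c,\varepsilon_\star>0$, depending only on $m$ and $M$, with the following property. For $0<\varepsilon\leq\varepsilon_\star$ there exist positive $k_+,k_-\in\cK$ such that
$$
\|k_+-k_-\|\geq c(\log(1/\varepsilon))^{-m},
$$
while their outputs from $u_0=0$ satisfy $\|y_+-y_-\|_{\cL^2(0,t)}\leq\varepsilon\|v\|_{\cL^2(0,t)}$ for every $t>0$ and every common input $v$.
\end{theorem}
\begin{proof}
Fix a nonzero $\psi\in C_c^\infty(0,1)$. For $n\geq1$, let $\mathcal V_n$ be the span of the functions $\psi(2(n+1)x-j)$, $j=0,\dots,n$. Their supports are disjoint and lie in $[0,1/2]$, so $\|p\|_{\cH^m}\leq Cn^m\|p\|$ on $\mathcal V_n$. If $c_0>0$ is small, every $p$ on the $n$-dimensional sphere $\{p\in\mathcal V_n\colon\|p\|=c_0n^{-m}\}$ has $\cH^m$ and $\cL^\infty$ norms at most $M/4$. Then $k_\pm\coloneqq M/2\pm p$ belong to $\cK$ and are at least $M/4$. Build $\phi_\pm,N_\pm,D_\pm$ with $\sigma=0$. Green's formula and \eqref{eq:growth} give
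$$
W_p\coloneqq N_-D_+-N_+D_-=2\int_0^{1/2}p\,\phi_+\phi_-,\qquad|W_p(z^2)|\leq Ce^{|\re z|}.
$$
The first $n$ Taylor coefficients of $W_p$ at $s=0$ define a continuous odd map from the sphere to $\R^n$. By the Borsuk--Ulam theorem they all vanish at some $p$, which we now fix. The maximum principle for $W_p(z^2)/z^{2n}$ on $|z|\leq2n$ yields
$$
|W_p(z^2)|\leq C(e/4)^{2n}\qquad\forall|z|\leq n/2.
$$

Let $\re s\geq0$ and choose $z$ with $\re z\geq|z|/\sqrt2$. We claim that $|D_\pm(s)|\geq ce^{\re z}$. For large $|z|$ this follows from $D_\pm=z\sinh z+O(e^{\re z})$. For bounded $z$, $|N_\pm|\leq C$, and \eqref{eq:green} gives $\re(D_\pm\overline{N_\pm})\geq c\|\phi_\pm\|_{\cH^1}^2\geq c$, because $\phi_\pm(0,s)=1$. Treating $|z|\leq n/2$ and $|z|>n/2$ separately, we conclude that
$$
\sup_{\re s\geq0}\Big|\frac{N_+}{D_+}-\frac{N_-}{D_-}\Big|\leq C\max\big\{(e/4)^{2n},e^{-n/(2\sqrt2)}\big\}\leq Ce^{-n/3}.
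$$
By Lemma~\ref{lem:reg}, $N_\pm/D_\pm$ are the transfer functions of the two plants. Plancherel's theorem and causality give $\|y_+-y_-\|_{\cL^2(0,t)}\leq Ce^{-n/3}\|v\|_{\cL^2(0,t)}$. Since $\|k_+-k_-\|=2c_0n^{-m}$, the choice $n=\lceil6\log(1/\varepsilon)\rceil$ proves the result for small $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $u_0=0$. Consider an experiment of any duration, run with a deterministic causal control law for which the loop is uniquely solvable. Assume that the noise-free input has $\cL^2$ norm at most $U$ for every $k\in\cK$. Then, for $0<\delta\leq\varepsilon_\star U$, every estimate $\hat k$ computed from $(v,y_d)$ satisfies
$$
\sup_{k\in\cK,\ \|d\|_{\cL^2}\leq\delta}\|\hat k-k\|\geq\frac c2(\log(U/\delta))^{-m}.
$$
\end{corollary}
\begin{proof}
Take $k_\pm$ from Theorem~\ref{th:lower} with $\varepsilon=\delta/U$. Let $(v,y_+)$ be the noise-free record of the plant $k_+$, and let $y_-$ be the response of the plant $k_-$ to $v$. The noise $d=y_+-y_-$ has norm at most $\delta$, and with it the plant $k_-$ produces the same record. The common estimate is at distance at least $\|k_+-k_-\|/2$ from one of the two coefficients.
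\end{proof}

By Proposition~\ref{prop:wp}$(i)$, the compensator \eqref{eq:PI} on $[0,T]$ is one of these control laws. So \eqref{eq:rate} is sharp. Knowing the initial state, or using a richer input of bounded energy, can improve only the constant.

\section{Conclusions and extensions}
One setpoint change in a boundary PI loop suffices to reconstruct a space-dependent reaction coefficient and the state of a one-dimensional plant with known diffusion. The reconstruction is exact in a prescribed time when there is no noise. On balls of $\cH^m$, and for bounded initial states, its coefficient error has the best possible order in the noise level.

The estimator is a batch procedure in a function space, and it is heavier than the scalar inversion of \cite{BCF}. We have not analyzed its discretization or the growth of the constants as $T\to0$ or $r_1\to r_0$. Optimality is proved for the coefficient only, and we do not claim that the state bound \eqref{eq:state} is sharp. Unknown diffusion and advection terms are natural next cases.

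\begin{thebibliography}{99}
\bibitem{BCF} G. Besan\c{c}on, A. Cristofaro, and F. Ferrante, ``Parameter identification for an uncertain reaction-diffusion equation via setpoint regulation,'' arXiv:2405.05866, 2024.
\bibitem{SOK} A. Smyshlyaev, Y. Orlov, and M. Krstic, ``Adaptive identification of two unstable PDEs with boundary sensing and actuation,'' \emph{Int. J. Adapt. Control Signal Process.}, vol. 23, pp. 131--149, 2009.
\bibitem{AFL} T. Ahmed-Ali, E. Fridman, and F. Lamnabhi-Lagarrigue, ``Finite-dimensional adaptive observer design for linear parabolic systems with delayed measurements,'' \emph{Int. J. Control}, 2025, doi:10.1080/00207179.2025.2460035.
\bibitem{CSN} S. Chattopadhyay, S. Sukumar, and V. Natarajan, ``Adaptive identification of SISO linear infinite-dimensional systems,'' arXiv:2305.11868, 2023.
\bibitem{KKC} I. Karafyllis, M. Krstic, and K. Chrysafi, ``Adaptive boundary control of constant-parameter reaction-diffusion PDEs using regulation-triggered finite-time identification,'' \emph{Automatica}, vol. 103, pp. 166--179, 2019.
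\bibitem{Pierce} A. Pierce, ``Unique identification of eigenvalues and coefficients in a parabolic problem,'' \emph{SIAM J. Control Optim.}, vol. 17, pp. 494--499, 1979.
\bibitem{ZBG} Z.-X. Zhao, M. K. Banda, and B.-Z. Guo, ``Boundary switch on/off control approach to simultaneous identification of diffusion coefficient and initial state for one-dimensional heat equation,'' \emph{Discrete Contin. Dyn. Syst. B}, vol. 25, pp. 2539--2554, 2020.
\bibitem{JZ} B. Jin and Z. Zhou, ``Recovering the potential and order in one-dimensional time-fractional diffusion with unknown initial condition and source,'' \emph{Inverse Problems}, vol. 37, 105009, 2021.
\bibitem{ZDJ} Y. Zheng, Z. Duan, and S. Jing, ``Logarithmic stability from finite-time boundary measurements in an infinite slab,'' arXiv:2611.30630, 2026.
\bibitem{CJKZ} S. Cen, B. Jin, Y. Kian, and Z. Zhou, ``Reconstruction and well-posedness of an inverse coefficient problem for a diffusion equation,'' arXiv:2611.06112, 2026.
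\bibitem{DLL} M.-H. Ding, H. Liu, and C. W. K. Lo, ``Identifying unknown time delay and spatially varying coefficients in a reaction-diffusion equation from boundary measurements,'' arXiv:2609.10222, 2026.
\bibitem{Marchenko} V. A. Marchenko, \emph{Sturm--Liouville Operators and Applications}. Birkh\"auser, 1986.
\bibitem{RS} W. Rundell and P. E. Sacks, ``Reconstruction techniques for classical inverse Sturm--Liouville problems,'' \emph{Math. Comp.}, vol. 58, pp. 161--183, 1992.
\bibitem{LMR} B. Laroche, P. Martin, and P. Rouchon, ``Motion planning for the heat equation,'' \emph{Int. J. Robust Nonlinear Control}, vol. 10, pp. 629--643, 2000.
\bibitem{RW} J. Rudolph and F. Woittennek, ``An algebraic approach to parameter identification in linear infinite dimensional systems,'' in \emph{Proc. 16th Mediterranean Conf. Control and Automation}, 2008.
\bibitem{FR} H. O. Fattorini and D. L. Russell, ``Exact controllability theorems for linear parabolic equations in one space dimension,'' \emph{Arch. Rational Mech. Anal.}, vol. 43, pp. 272--292, 1971.
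\bibitem{FRR} F. Friedrich, J. Reger, and T. Reis, ``The modulating function method for state estimation and feedback of infinite-dimensional systems,'' arXiv:2411.19771, 2024.
\bibitem{Mandache} N. Mandache, ``Exponential instability in an inverse problem for the Schr\"odinger equation,'' \emph{Inverse Problems}, vol. 17, pp. 1435--1444, 2001.
\bibitem{DHM} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol. 63, pp. 469--478, 1989.
\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications, Vol. I}. Springer, 1972.
\bibitem{Tanabe} H. Tanabe, \emph{Equations of Evolution}. Pitman, 1979.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}
\end{document}
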